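# Fractional State Augmentation for Discrete Hidden Markov Models

Claude

*Autonomous unpublished manuscript*

## Summary

The SAME algorithm of Doucet & Robert simulates from the $\gamma$th power of a hidden Markov posterior by imputing $\gamma$ copies of the hidden chain, so $\gamma$ must be an integer. We ask how much missing data is needed when it is not. Consider $T$ observations from a finite alphabet, a known initial distribution and Dirichlet priors of total mass $|\alpha|$. For every real $\gamma>0$ and every data set, we construct an exact augmentation with gamma full conditionals whose mean size at stationarity is $O\{(1+|\alpha|+\gamma T)\log(2+1/\gamma)\}$. The constant depends only on the numbers of states and symbols. A two-state example shows that this order, logarithm included, cannot be improved. If the mean size must instead be bounded uniformly in the parameter, the optimal order is $T^2$ for every fixed non-integer $\gamma$. A version of the stationary upper bound also holds for Markov-modulated Poisson processes.

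*Some key words:* Bernoulli factory; Convex order; Data augmentation; Hidden Markov models; Power posterior; Tempering.

## 1 Introduction

### 1.1 Background

Raising the posterior of a hidden Markov model (HMM) to a power $\gamma$ destroys the structure on which the Gibbs sampler relies. Doucet & Robert (2000) restore it by imputing $\gamma$ independent replicas of the hidden chain. This is *state augmentation for marginal estimation* (SAME); see also Doucet, Godsill & Robert (2002) and the data cloning of Lele, Dennis & Lutscher (2007). Since replicas come in whole numbers, the method can cool a posterior but cannot heat it. Yet powers below one are needed for tempering (Celeux, Hurn & Robert, 2000), marginal likelihood estimation (Friel & Pettitt, 2008) and robust inference (Miller & Dunson, 2019).

Several substitutes exist. Johansen, Doucet & Davy (2008) raise the complete likelihood of one replica to a fractional power, which changes the marginal of the parameter. Zhao, Jiang & Canny (2015) use Poisson numbers of replicas, without establishing invariance of the powered posterior. Antoniano-Villalobos & Walker (2013) obtain exact latent variables for mixtures from a series expansion. For an HMM likelihood $L$ and $\gamma<1$, the analogous expansion of $L^{\gamma-1}$ in powers of $1-L$ imputes $(1-\gamma)(1-L)/L$ extra data sets on average. This is typically exponential in the sample size $T$.

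One replica consists of $2T-1$ transitions and emissions. Can a fraction $\gamma$ of a replica be had, exactly, for about $\gamma T$ of them?

### 1.2 Resolution

For finite alphabets and conjugate priors, the answer is yes up to a factor $\log(2+1/\gamma)$, provided that size is averaged over the target (Theorem 1). The model may be misspecified, and no lower bound on the transition probabilities is needed. For some data and priors the logarithm is unavoidable (Theorem 2). Integers nevertheless remain special: at any other power, every augmentation sometimes imputes of order $T^2$ events (Theorem 3).

We build on the positive series expansions used for Bernoulli factories (Keane & O'Brien, 1994; Nacu & Peres, 2005; Holtz, Nazarov & Peres, 2011). Those expansions are governed by smoothness. Lemma 1 adapts them to our setting, and on its own it gives size $T^2$.

The reduction to $\gamma T\log(2+1/\gamma)$ comes from an expansion governed by *convexity*, whose terms are bounded by second differences of the log-likelihood. These can be large, but they are small on average under any tempered posterior. The same convexity underlies the EM minorant (Dempster, Laird & Rubin, 1977). Polson & Scott (2016) discuss related links between envelopes and mixtures.

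The theorems concern the size of the missing data, not the time taken to impute it. For computation we give a simpler kernel, which has the exact target and costs one forward-backward pass and one further likelihood evaluation, but sometimes stays put. Gaussian observations are not treated.

### 1.3 Plan

Section 2 defines completions and their size. Section 3 gives the construction and the simpler kernel. Section 4 states the bounds, and Section 5 applies them to tempering and extends Theorem 1 to Poisson observations. Proofs are in the Appendix.

## 2 Completions of tempered HMM's

Let the hidden chain have $s\ge2$ states and the observations $y_{1:T}$ take $r\ge2$ values. The initial distribution has positive entries and is known, as the Dirichlet updates of SAME require. The vector $\theta$ lists the $d=s(s+r)$ transition and emission probabilities, which form $2s$ rows. We write $|v|$ for the $\ell^1$ norm, $\|v\|$ for the maximum norm, $|v|_b$ for the sum over row $b$, and $v^a=\prod_k v_k^{a_k}$. Unless stated otherwise, $C$ denotes constants depending only on $s$ and $r$.

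If $\kappa(x)$ counts the transitions and emissions along the hidden path $x$, the likelihood is
$$L(\theta)=\sum_x c_x\theta^{\kappa(x)},\qquad c_x>0,\quad |\kappa(x)|=2T-1,\quad |\kappa(x)|_b\le T .$$
For $\gamma>0$ and $\alpha\in(0,\infty)^d$, the target is
$$q_\gamma(\theta)\propto L(\theta)^\gamma\prod_k\theta_k^{\alpha_k-1}.$$
This is the usual power posterior. It is also the target of SAME under Dirichlet hyperparameters $\alpha^\circ$, on taking $\alpha_k=\gamma(\alpha^\circ_k-1)+1$. We put
$$n=1+|\alpha|+2s\gamma T .$$

We represent Dirichlet vectors by gamma variables, writing $\mathcal G$ for the gamma distribution with given shape and rate. Multiplying row $b$ of $\theta\sim q_\gamma$ by an independent $\mathcal G(|\alpha|_b,1)$ variable gives a vector $w$ with density proportional to $L(w)^\gamma\prod_k w_k^{\alpha_k-1}e^{-w_k}$. Here $L(w)$ is evaluated after normalising the rows.

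Call $w^ae^{-\tau\cdot w}$, with $a,\tau\in[0,\infty)^d$, a *kernel* of *size* $|a|$. A *mixture* is a finite function on $(0,\infty)^d$ together with a representation
$$F(w)=\int w^ae^{-\tau\cdot w}\,\nu(da,d\tau),\qquad \nu\ge0. \tag{1}$$

**Definition.** A *completion of order $\gamma$* is a representation (1) of $L^\gamma$.

A completion defines a two-block Gibbs sampler with marginal $q_\gamma$. Given $w$, the missing data $(a,\tau)$ are drawn from the normalised integrand of (1). Given $(a,\tau)$, the $w_k$ are independent $\mathcal G(\alpha_k+a_k,1+\tau_k)$. Thus $|a|$ is the number of imputed events, and $E|a|$ denotes its mean at stationarity. Since
$$|w|_b^{-c}=\frac1{\Gamma(c)}\int_0^\infty v^{c-1}e^{-v|w|_b}\,dv\qquad(c>0), \tag{2}$$
every augmentation of $L^\gamma$ that adds counts to the Dirichlet hyperparameters is a completion. In particular SAME is one, of size $\gamma(2T-1)$. Our class is somewhat wider, as it allows unequal rates within a row.

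Small completions make large moves. Let $u=\log(\theta_k/\theta_{k'})$ for two entries of one row, and let $u'$ be its next value. The logarithm of a gamma variable of shape $A$ has variance at least $1/A$, so at stationarity
$$E(u'-u)^2=2E\,\mathrm{var}(u\mid a,\tau)\ge 2/(\alpha_k+E|a|).$$

## 3 Fractional state augmentation

### 3.1 Positive expansions

For a mixture $F$, let $M_F(w)=\int|a|\,w^ae^{-\tau\cdot w}d\nu$, so that $\sigma_F=M_F/F$ is the mean size given $w$. Sums, products and exponentials of mixtures are mixtures, with
$$M_{F+G}=M_F+M_G,\qquad \sigma_{FG}=\sigma_F+\sigma_G,\qquad \sigma_{\exp F}=M_F. \tag{3}$$

From now on, functions of $w$ are also regarded as functions of $\eta=\log w$. Put
$$f(w)=L(w)\prod_b|w|_b^T=\sum_S c_Sw^S,\qquad B=\log f .$$
The polynomial $f$ has nonnegative coefficients and is homogeneous of degree $T$ in each row. The derivatives of $B$ in $\eta$ are the cumulants of $S$ under $p_\eta(S)=c_Se^{\eta\cdot S-B(\eta)}$, so $B$ is convex. By (2), it suffices to write $f^\gamma=e^{\gamma B}$ as a mixture.

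For $N\ge1$, let $\xi_N$ have independent coordinates distributed as $E\log G-\log G$, where $G\sim\mathcal G(N,1)$. Observing $\eta+\xi_N$ is equivalent to observing independent $\tau_k\sim\mathcal G(N,w_k)$. Its density is therefore proportional, in $w$, to a kernel of size $dN$. In particular, for $g\ge0$,
$$P_jg(\eta)=E\,g(\eta+\xi_{4^j})$$
is a mixture of kernels of size $d4^j$ whenever it is finite.

**Lemma 1.** *Let $J\ge1$ and let $R>0$ be of class $C^4$ on $\mathbb R^d$. Suppose that its partial derivatives of each order $p\le4$ are at most $J^pR$ in absolute value. Then $R$ is a mixture with $\sigma_R\le CJ^2$.*

Let $Z$ have independent coordinates $\pm(4+2\mathcal E)$, with a fair sign and $\mathcal E$ standard exponential. For convex $H$ and $v\ge0$, set
$$\omega_H(v,\eta)=E\,H(\eta+vZ)-H(\eta).$$

**Lemma 2.** *Let $H$ be convex and Lipschitz. For $j\ge0$ put $X_j=H-\omega_H(4\cdot2^{-j},\cdot)$ and $H_j=P_jX_j$. Then*
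$$0\le H-H_j\le\omega_H(5\cdot2^{-j},\cdot),$$
*and $H_{j+1}-H_j$ is a mixture of kernels of size $d4^{j+1}$.*

### 3.2 The completion

Suppose first that $\gamma\le2$. Put $\rho=(n/\gamma)^{1/2}\ge1$, $J_i=2^i\rho$ and $i_0=\lceil6\log_2(2/\gamma)\rceil$.

---

1. Impute a reference point $m=\eta+\xi$, with $\xi\sim\xi_n$ independent of $\eta$.
2. Let $f_i$ be the sum of the terms of $f$ with $\|S-\nabla B(m)\|\le J_i$, and let $D_i=\log(f/f_i)$.
3. Let $I$ be the least $i\ge i_0$ with $D_i(m)\le\log2$. Put $H=\log f_I$ and $\ell=\lceil\log_2(4^I\rho)\rceil$.
4. Complete $e^{\gamma B}$ by applying (3) to
$$B=H_0+\sum_{j<\ell}(H_{j+1}-H_j)+(H-H_\ell)+\sum_{i\ge I}(D_i-D_{i+1}). \tag{4}$$

---

Appendix A-4 shows that each term of (4) is a mixture plus an affine function with nonnegative slopes. Each $m$ thus gives a representation of $f^\gamma$. Multiplying it by the density of $m$ and integrating over $m$ gives the completion.

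For $\gamma>2$, we combine $\lfloor\gamma\rfloor-1$ ordinary replicas with this construction at the remaining power, keeping the same $n$.

### 3.3 Implementation issues

The weights above involve $d$-dimensional integrals of log-likelihoods, and we do not claim that they can be sampled quickly. If the chain may stay put, however, the reference point alone suffices. Fix $N\ge1$ and let $\theta$ be the current value.

---

1. Draw $g_b\sim\mathcal G(|\alpha|_b,1)$ and set $w_k=g_b\theta_k$ for $k$ in row $b$.
2. Draw $\tau_k\sim\mathcal G(N,w_k)$, and normalise the rows of $(1/\tau_k)$ to get $\tilde\theta$.
3. Compute $L(\theta)$, $L(\tilde\theta)$ and $\bar\kappa=E\{\kappa(x)\mid y_{1:T},\tilde\theta\}$.
4. Keep $\theta$ with probability $1-A$, where $A=\{L(\tilde\theta)(\theta/\tilde\theta)^{\bar\kappa}/L(\theta)\}^\gamma$.
5. Otherwise draw $v_b\sim\mathcal G(\gamma|\bar\kappa|_b,g_b)$ and $w'_k\sim\mathcal G(\alpha_k+N+\gamma\bar\kappa_k,\,1+\tau_k+v_b)$. Normalise the rows of $w'$.

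---

The EM inequality gives $A\le1$. A gamma variable of shape zero is zero.

**Proposition 1.** *For every $\gamma>0$ this kernel is reversible with respect to $q_\gamma$. At stationarity it stays put with probability at most $8dn/N$.*

With $N=16dn$, at least half of the stationary iterations are therefore conjugate updates of size $O(n)$.

## 4 Size properties

### 4.1 Size at stationarity

Write $\delta_zB(\eta)=B(\eta+z)+B(\eta-z)-2B(\eta)$. This is nonnegative and depends on $\eta$ only through $\theta$. It can be of order $T^2\|z\|^2$, but on average it is much smaller.

**Lemma 3.** *Under $q_\gamma$, for every $z\in\mathbb R^d$,*
$$E\exp(\gamma\,\delta_zB/2)\le\exp(n\|z\|^2/2),\qquad \gamma E\,\delta_zB\le n\|z\|^2 .$$

Each level $j$ in (4) consequently costs $O(n)$ on average. The truncation of $f$ ensures that only about $3i_0$ levels matter. This leads to the main result; see Appendix A-4.

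**Theorem 1.** *In the model of Section 2, for all $T$, $y_{1:T}$, $\alpha$ and $\gamma>0$, the completion of §3.2 satisfies*
$$E|a|\le C\,(1+|\alpha|+\gamma T)\log(2+1/\gamma),$$
*where $C$ depends only on $s$ and $r$.*

The logarithm has a simple source. Heating makes two well-separated modes overlap, but it leaves a sharp crease where they meet. Reproducing that crease requires kernels at every scale between its width and the width of the modes.

**Theorem 2.** *Let $s=r=2$, with uniform initial distribution. There is an absolute constant $c>0$ with the following property. Whenever $T$ is a multiple of $4$ and $\gamma T\ge4$, there exist $y_{1:T}$ and $\alpha\in(0,1]^d$ for which every completion of order $\gamma$ satisfies*
$$1+E|a|\ge c\,\gamma T\log(2+1/\gamma).$$

### 4.2 Size at the worst parameter value

SAME has the same size, linear in $T$, at every parameter value. For non-integer powers this fails on every sufficiently long data set.

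**Theorem 3.** *Consider the model of Section 2, with arbitrary data.*

*(i) For every $\gamma>0$, some completion has $E(|a|\mid w)\le C(1+\gamma)^2T^2$ for all $w$.*

*(ii) Let $\gamma$ be a non-integer, $T>2r$ and $\Lambda>0$. Every completion of order $\gamma$ satisfies*
$$\sup_w\Pr(|a|>\Lambda T^2\mid w)\ge c,$$
*where $c>0$ depends only on $\gamma$, $\Lambda$, $r$ and the initial distribution.*

In particular, for $T>2r$, a completion of bounded size exists if and only if $\gamma$ is an integer.

## 5 Applications

### 5.1 Tempering and coarsening

Fix $\alpha$ and take the ladder $\gamma=2^{-j}$, $0\le j\le\log_2T$. By Theorem 1, the mean sizes of all its completions sum to at most
$$C\{T+(1+|\alpha|)\log^2(2T)\}.$$
The whole ladder thus needs no more missing data than a bounded number of ordinary replicas.

The power posterior that Miller & Dunson (2019) use for coarsening has $\gamma=c/(c+T)$ with $c$ fixed. It has a completion of mean size $O(\log T)$.

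### 5.2 Markov-modulated Poisson processes

Let $y_t$ be Poisson with mean $\lambda_j$ in state $j$. The target is now $L^\gamma$ times Dirichlet densities for the transition rows and $\mathcal G(a_0,b_0)$ densities for the $\lambda_j$. The intensities enter $w$ directly, without normalisation, so a completion again gives gamma full conditionals. Put $y^*=\max_ty_t$, $\lambda^*=y^*+(1+a_0)/b_0$, and redefine
$$n=24+|\alpha|+s\gamma T+(\gamma T+b_0)\lambda^* .$$

**Theorem 4.** *In this model, with known initial distribution, every data set and every $\gamma>0$ admit a completion with $E|a|\le Cn\log(2+1/\gamma)$, where $C$ depends only on $s$.*

## Appendix

By the product formula for the gamma function, a coordinate of $\xi_N$ is distributed as $\sum_{i\ge0}(\mathcal E_i-1)/(N+i)$, with independent standard exponentials $\mathcal E_i$. Its variance is at most $2/N$ and its third cumulant at most $3/N^2$. Since $-\log(1-x)-x\le x^2$ for $|x|\le1/2$, it also satisfies
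$$E\exp(t\,\xi_{N,k})\le\exp(2t^2/N),\qquad |t|\le N/2. \tag{5}$$

For $N=4^j$, let $\zeta_j$ consist of the first $3N$ terms of these series, and put $Q_jg=E\,g(\cdot+\zeta_j)$. The same bounds hold for $\zeta_j$, and $P_j=P_{j+1}Q_j$. Hence
$$P_{j+1}X_{j+1}-P_jX_j=P_{j+1}(X_{j+1}-Q_jX_j), \tag{6}$$
which is a mixture if $X_{j+1}\ge Q_jX_j$. This is the analogue of the consistency condition of Nacu & Peres (2005).

### A-1: Proof of Lemma 1

Let $v_j$ be the variance of a coordinate of $\xi_{4^j}$. Put $\varepsilon_j=J^24^{-j}$ and $Y_j=R-\tfrac12v_j\Delta R$, and consider only $j$ with $\varepsilon_j\le1/16$.

We have $R(\eta+z)\le e^{J|z|}R(\eta)$, and (5) gives $E|\zeta_j|^pe^{J|\zeta_j|}\le C2^{-pj}$ for $p\le4$. Mixed third moments of $\zeta_j$ vanish, and pure ones are $O(16^{-j})$. Taylor's formula therefore gives
$$Q_jR=R+\tfrac12(v_j-v_{j+1})\Delta R+O(\varepsilon_j^2)R,\qquad Q_j\Delta R=\Delta R+O(J^2\varepsilon_j)R .$$
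Thus $Q_jY_j=Y_{j+1}+O(\varepsilon_j^2)R$. Likewise $Y_j$, $Q_jR$ and $P_jR$ are all $\{1+O(\varepsilon_j)\}R$.

Set $X_j=Y_j-K\varepsilon_j^2R$. Then
$$X_{j+1}-Q_jX_j=\varepsilon_j^2R\,\{\tfrac{15}{16}K+O(1)+O(K\varepsilon_j)\}.$$
Choose $K$ large and then $\varepsilon$ small, both depending only on $d$. Let $j_0$ be the least $j$ with $\varepsilon_j\le\varepsilon$, so that $4^{j_0}\le CJ^2$. Then $0\le X_{j_0}\le2R$, and $0\le X_{j+1}-Q_jX_j\le2K\varepsilon_j^2R$ for $j\ge j_0$.

As $P_jX_j\to R$, summing (6) shows that $R$ is a mixture, with
$$M_R\le CR\Big(4^{j_0}+\sum_{j\ge j_0}4^j\varepsilon_j^2\Big)\le CJ^2R .$$

### A-2: Proof of Lemma 2

Put $h=2^{-j}$. Let $V$ be a coordinate of $\xi_{4^j}/h$ or of $\zeta_j/h$, and let $V'$ be an independent copy. By (5), $Ee^{\pm V/2}\le e^{1/2}$, so $\Pr(|V-V'|>x)\le e^{2-x/2}$. Thus $|V-V'|$ is stochastically smaller than $4+2\mathcal E$. For convex $\varphi$, Jensen's inequality and symmetry give
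$$E\varphi(V)\le E\varphi(V-V')\le E\varphi(Z_1).$$
Replacing one coordinate at a time, both noise vectors are smaller than $hZ$ in convex order.

Fix $\eta$ and write $\omega(v)=\omega_H(v,\eta)$ and $U_vH=E\,H(\cdot+vZ)$. If $Z'$ is an independent copy of $Z$, then $vZ+hZ'$ is a convex combination of $(v+h)Z$ and $(v+h)Z'$. So, with $A$ standing for either $P_j$ or $Q_j$,
$$U_vH\le AU_vH\le U_{v+h}H .$$
Applying this to $X_j=2H-U_{4h}H$ gives
$$H-\omega(5h)\le AX_j\le H+2\omega(h)-\omega(4h).$$

The function $\omega$ is convex, nonnegative and zero at zero. Hence $\omega(4h)\ge2\omega(2h)\ge\omega(2h)+2\omega(h)$, and so
$$AX_j\le H-\omega(2h)=X_{j+1}\le H .$$
Taking $A=P_j$ gives the stated bounds. Taking $A=Q_j$ and using (6) gives the mixture.

### A-3: Proofs of Lemma 3 and Proposition 1

Consider $\eta$ modulo the addition of a constant to each row. On this quotient space, $q_\gamma$ has Lebesgue density $\pi\propto\exp(\gamma B-\Psi)$, where
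$$\Psi(\eta)=\sum_b(\gamma T+|\alpha|_b)\log|w|_b-\alpha\cdot\eta .$$
By the Cauchy–Schwarz inequality,
$$E\exp\{(\gamma\delta_zB-\delta_z\Psi)/2\}=\int\{\pi(\eta+z)\pi(\eta-z)\}^{1/2}d\eta\le1. \tag{7}$$
The second derivative of $\log|w|_b$ in direction $z$ is the variance of a variable bounded by $\|z\|$. Hence $\delta_z\Psi\le n\|z\|^2$. This proves the first claim of Lemma 3, and Jensen's inequality gives the second.

For Proposition 1, consider the joint law of $w$, $\tau$, the decision in step 4 and $v$. Given $\tau$, we have $L^\gamma A\propto w^{\gamma\bar\kappa}\prod_b|w|_b^{-\gamma|\bar\kappa|_b}$, and the density of $v$ cancels the last product. Step 5 therefore draws $w'$ from the conditional law of $w$ given $\tau$, $v$ and a move. Both this draw and staying put are reversible.

Write $m=\eta+\xi$, with $\xi\sim\xi_N$, for the point determined by $\tau$. Since $\partial_kB(m)=\bar\kappa_k+(T-|\bar\kappa|_b)\tilde\theta_k$,
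$$B(\eta)-B(m)+\xi\cdot\nabla B(m)=-\gamma^{-1}\log A+\sum_b(T-|\bar\kappa|_b)\sum_{k\in b}\tilde\theta_k\log(\tilde\theta_k/\theta_k).$$
The last sum is nonnegative. By convexity, the left side is at most $B(\eta)-2B(\eta+\xi)+B(\eta+2\xi)$. As $\xi$ is centred, the mean of this over $\xi$ is at most $E\,\delta_{2\xi}B(\eta)$. Lemma 3 now gives
$$E(1-A)\le-E\log A\le4nE\|\xi\|^2\le8dn/N .$$

### A-4: Proof of Theorem 1

Let $\gamma\le2$. The argument remains valid if $n$ is replaced by any larger number. Fix $m$ and put $K=2^I$ and $J=K\rho$. By (3), a mixture $F$ appearing in (4) contributes $\gamma M_F$ to the mean size. Recall that $\gamma\rho^2=n$.

*First term.* Let $l$ be the tangent to $H$ at $m$. Since $\nabla H\in[0,T]^d$, we have $\omega_H(4,\cdot)\le C_1T$, so $X_0-l+C_1T\ge0$. Applying $P_0$, which fixes affine functions, shows that $H_0-l+C_1T$ is a mixture of kernels of size $d$. Its value at $\eta$ is at most $T|\xi|+C_1T$. Also $e^{\gamma l}$ is proportional to a kernel of size at most $\gamma dT$. The total contribution is at most $Cn(1+|\xi|)$.

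*Second term.* By Lemma 2, level $j$ contributes at most $\gamma d4^{j+1}\omega_H(5\cdot2^{-j},\eta)$. Because $\nabla H$ lies in a cube of side $2J$, and because $H=B-D_I\le B$,
$$\omega_H(v,\eta)\le CJv,\qquad \omega_H(v,\eta)\le\omega_B(v,\eta)+D_I(\eta). \tag{8}$$
By the first bound, the levels with $2^j\le\rho/K$ contribute at most $Cn$, and all levels together at most $CnK^3$. We use the latter estimate when $I>i_0$. When $I=i_0$, we apply the second bound to the remaining levels
$$\mathcal W=\{j\ge0:\ 2^{-i_0}\rho<2^j<4^{i_0}\rho\},\qquad \#\mathcal W\le3i_0 .$$

*Third term.* Derivatives of $H$ of order $2\le p\le6$ are cumulants of a law supported in a cube of side $2J$, so they are $O(J^p)$. The function $H-H_\ell$ is a combination of two differences between $H$ and its average over a centred noise with second moments $O(4^{-\ell})$. Its derivatives of order $0\le p\le4$ are therefore $O(4^{-\ell}J^{p+2})$. Since it is nonnegative, Lemma 1 applies to $H-H_\ell+4^{-\ell}J^2$, with $CJ$ in place of $J$. The contribution is at most $C\gamma4^{-\ell}J^4\le Cn$.

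*Fourth term.* If $g=f_{i+1}-f_i$ is not zero, then
$$D_i-D_{i+1}=\int_0^1\frac{g}{f_i+vg}\,dv .$$
Derivatives of order $1\le p\le4$ of the logarithm of the integrand are differences of cumulants of two laws on the same cube of side $4J_i$. They are thus $O(J_i^p)$. The integrand, and hence the integral, satisfies the hypothesis of Lemma 1 with $CJ_i$. The contribution is at most $Cn4^iD_i(\eta)$.

Adding $dn$ for the reference point, we obtain
$$E(|a|\mid\eta,m)\le Cn(1+|\xi|+Y)+C\gamma\sum_{j\in\mathcal W}4^j\omega_B(5\cdot2^{-j},\eta), \tag{9}$$
where
$$Y=8^I1(I>i_0)+\sum_{i\ge I}16^iD_i(\eta).$$
As $\omega_B(v,\eta)=\tfrac12E\,\delta_{vZ}B(\eta)$, Lemma 3 bounds the mean of the last term of (9) by $Cni_0$. It remains to show that $EY\le C$.

*Control of the truncation.* Put $h=n^{-1/2}$ and
$$V=|\xi|/h,\qquad \Omega=\max_{\|z\|\le h+\|\xi\|}\delta_zB(\eta),\qquad W=4\Omega+2\log(4d).$$
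On this cube, $\tilde B(z)=B(\eta+z)-B(\eta)-z\cdot\nabla B(\eta)$ lies in $[0,\Omega]$. Convexity gives $\|\nabla B(m)-\nabla B(\eta)\|\le\Omega/h$.

Let $1_k$ be the $k$th unit vector and let $z\in\{0,\xi\}$. Under $p_{\eta+z}$, the mean of $\exp[\pm h\{S_k-\partial_kB(\eta)\}]$ is $\exp\{\tilde B(z\pm h1_k)-\tilde B(z)\}\le e^\Omega$. So, under both $p_\eta$ and $p_m$,
$$\Pr\{\|S-\nabla B(m)\|>J_i\}\le2d\exp(2\Omega-hJ_i).$$

Note that $hJ_i=2^i\gamma^{-1/2}\ge2^{i-1}$. Call $i$ *good* if $hJ_i\ge W$. For good $i$ the last probability is at most $\tfrac12e^{-hJ_i/2}$, whence
$$D_i(m)\le\log2,\qquad D_i(\eta)\le\exp(-2^{i-2}).$$
Any other $i$ satisfies $2^i<2W$. This applies to $I-1$ when $I>i_0$.

For every $i\ge I$, a term-by-term comparison gives
$$\log f_i(\eta)\ge\log f_i(m)-\xi\cdot\nabla B(m)-J_i|\xi| .$$
Convexity gives $B(\eta)\le B(m)-\xi\cdot\nabla B(m)+V\Omega$. Hence $D_i(\eta)\le\log2+V(\Omega+hJ_i)$, which is at most $2(1+V)W$ if $i$ is not good. Altogether,
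$$Y\le C+C(1+V)W^5\,1(2W>2^{i_0})\le C+C2^{-i_0}(1+V)W^6. \tag{10}$$

The maximum defining $\Omega$ is attained at one of the $2^d$ vertices of the cube, where $n\|z\|^2\le(1+V)^2$. Since $\xi$ is independent of $\eta$, Lemma 3 gives $E\{(\gamma\Omega)^6\mid\xi\}\le C(1+V)^{12}$. By (5), the moments of $V$ are bounded uniformly in $n$. So $EY\le C+C2^{-i_0}\gamma^{-6}\le C$, and $E|a|\le Cn(1+i_0)$, as required.

*Large powers.* For $\gamma>2$, put $k=\lfloor\gamma\rfloor-1$ and $\gamma'=\gamma-k\in[1,2)$. Expanding $L^k$ writes $q_\gamma$ as a convex combination of targets of order $\gamma'$. Their hyperparameters $\alpha'$ satisfy $1+|\alpha'|+2s\gamma'T\le n$. Given $\xi$, the right side of (9) depends on $\eta$ only through $\theta$, and its mean under each of these targets is at most $Cn$. The ordinary replicas add $k(2T-1)\le n$.

### A-5: Proof of Theorem 2

Let $\theta_1$ and $\theta_2$ be the probabilities of the first symbol in the two states, and put $u=\operatorname{logit}\theta_1-\operatorname{logit}\theta_2$. Take all $\alpha_k=1$, except for a value $\varepsilon$ on the two diagonal transitions.

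*A bound for every completion.* Given $(a,\tau)$, $u$ is a signed sum of logarithms of independent gamma variables. If $A=1+a_k$ is one of their shapes, the conditional characteristic function has modulus at most
$$\frac{|\Gamma(A+\mathrm it)|}{\Gamma(A)}=\prod_{j\ge0}\Big\{1+\frac{t^2}{(A+j)^2}\Big\}^{-1/2}\le\Big(1+\frac{t^2}{25A^2}\Big)^{-(A+3)/2},$$
on keeping the first $\lceil A\rceil+3$ factors. The characteristic function $\varphi_\varepsilon$ of $u$ thus satisfies
$$\int|t\,\varphi_\varepsilon(t)|\,dt\le50(1+E|a|). \tag{11}$$

As $\varepsilon\to0$, the target converges weakly to that of a chain which alternates deterministically between its states. Let $\varphi$ be the limit of $\varphi_\varepsilon$, and put $T'=T/4$ and $\beta=1+\gamma T'$. By (11) and Fatou's lemma, it suffices to find data for which $\int|t\varphi(t)|\,dt\ge c\beta\log(2+1/\gamma)$.

*The data.* Let the first symbol occur $T'+J$ times at odd positions and $T'-J$ times at even positions. For the alternating chain,
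$$L=\{\theta_1(1-\theta_1)\theta_2(1-\theta_2)\}^{T'}\cosh(Ju).$$
So $u$ has density $g_J(u)=\cosh^\gamma(Ju)\,g_0(u)/C_J$, where $C_J$ is a normalising constant. The density $g_0$ is that of a signed sum of four independent coordinates of $\xi_\beta$, and has variance at most $8/\beta$.

With $J=0$, we have $\varphi(t)\ge1/2$ for $t^2\le\beta/8$, so $\int|t\varphi|\ge\beta/16$. This settles $\gamma\ge\gamma_0$ for any fixed $\gamma_0>0$.

For $\gamma<\gamma_0\le1/6$, take $J=\lfloor(T'/\gamma)^{1/2}\rfloor\le T'$. Then
$$\beta^{1/2}/3\le\gamma J\le(\beta-1)^{1/2}\le\beta/2,$$
so (5) gives $C_J\le2e^8$. We can write $g_0(u)=\int\chi(v+u/2)\chi(v-u/2)\,dv$, where $\chi(v)\propto\cosh^{-2\beta}(v/2)$ has $(\log\chi)''\ge-\beta/2$. Hence
$$g_0(0)e^{-\beta u^2/8}\le g_0(u)\le g_0(0),$$
and Chebyshev's inequality gives $g_0(0)\ge c\beta^{1/2}$.

Now use $\cosh^\gamma x\ge1+\gamma\log\cosh x$, and $\log\cosh x\ge|x|/2$ for $|x|\ge2$. Keeping the resulting positive term only on $2/J\le|u|\le\beta^{-1/2}$, we get
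$$\int\frac{g_J(u)-g_J(0)}{u^2}\,du\ge\frac{g_0(0)}{C_J}\Big\{e^{-1/8}\gamma J\log\frac{J}{2\beta^{1/2}}-\Big(\frac{\pi\beta}2\Big)^{1/2}\Big\}.$$
Since $J/(2\beta^{1/2})\ge1/(6\gamma)$, this is at least $c\beta\log(2+1/\gamma)$ when $\gamma_0$ is small. If $\int|t\varphi|$ is finite, Fourier inversion shows that the left side equals $-\tfrac12\int|t|\varphi(t)\,dt$. The claim follows.

### A-6: Proof of Theorem 3

Derivatives of $B$ of order $1\le p\le4$ are $O(T^p)$. Lemma 1 therefore applies to $e^{\gamma B}$ with $J=C(1+\gamma)T$, which proves (i).

Part (ii) makes quantitative the classical fact that a simple complex zero prevents a fractional power of a Laplace transform from being a Laplace transform. Suppose that (ii) fails. There is then a sequence of data sets and completions along which $\sup_w\Pr(|a|>\Lambda T^2\mid w)\to0$.

For each data set, choose a most frequent symbol. Its count $K$ satisfies $K\ge T/r$ and $K\ge3$. Define $w(z)$ as follows. The weight of that symbol is $\varepsilon e^{z/K}$ in state 1 and $\varepsilon$ in the other states. Off-diagonal transitions have weight $\varepsilon$, and all other weights are 1. If $\mu$ is the initial probability of state 1, then as $\varepsilon\to0$
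$$F(z)=L\{w(z)\}^\gamma/L\{w(0)\}^\gamma\longrightarrow F_\infty(z)=(\mu e^z+1-\mu)^\gamma,$$
locally uniformly for real $z$. Choose $\varepsilon$ for each data set so that this convergence holds along the sequence.

Let $G(z)$ be the part of $F(z)$ due to kernels with $|a|\le\Lambda T^2$. Then $G\to F_\infty$ on the real line.

At $z=x+\mathrm iy$ with $|y|<4$, the modulus of such a kernel is at most $\cos(y/K)^{-\Lambda T^2}$ times its value at the real point $x+K\log\cos(y/K)$. Since $-\log\cos t\le t^2$ for $|t|\le4/3$, the function $G$ is holomorphic on this strip, with
$$|G(x+\mathrm iy)|\le e^{16\Lambda r^2}\max_{[x-6,x]}F .$$
By Montel's theorem, $F_\infty$ extends holomorphically to the strip. Its logarithmic derivative is $\gamma\mu e^z/(\mu e^z+1-\mu)$, which has residue $\gamma$ at $\log\{(1-\mu)/\mu\}+\mathrm i\pi$. Such a residue must be an integer, a contradiction.

### A-7: Proof of Theorem 4

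Take $f=L\prod_b|w|_b^T\exp(T\sum_j\lambda_j)$. This is an entire power series with nonnegative coefficients, and $L^\gamma/f^\gamma$ is a mixture of size zero. Each $f_i$ is still a polynomial, and $D_i\to0$. Let $\gamma\le2$. We repeat A-4, starting the levels at $j=4$ and replacing $\ell$ by $\max(\ell,4)$. Only three steps change.

*Replacement for Lemma 3.* The likelihood is nonincreasing in $\lambda_j$ on $[y^*,\infty)$. A likelihood ratio comparison shows that $\lambda_j$ is stochastically smaller than $y^*+\mathcal G(1+a_0,b_0)$. Hence
$$E\{(\gamma T+b_0)\lambda_j\}^6\le Cn^6. \tag{12}$$
Inequality (7) holds with $\sum_j\{(\gamma T+b_0)\lambda_j-a_0\log\lambda_j\}$ added to $\Psi$. Writing $c(z)=\cosh\|z\|-1$, it gives
$$\gamma E\,\delta_zB\le Cn\,c(z),\qquad E(\gamma\delta_zB)^6\le C\{1+n\,c(z)\}^6 .$$
For $j\ge4$ we have $E\,c(5\cdot2^{-j}Z)\le C4^{-j}$, which controls the sum in (9). In (10), the conditional mean of $(\gamma\Omega)^6$ is now at most $C(1+V)^{12}e^{6\|\xi\|}$. As $n\ge24$, (5) bounds $Ee^{12\|\xi\|}$, so again $EY\le C$.

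*First term.* Let $k$ be the coordinate of an intensity and $\eta'$ an arbitrary point. Under $p_{\eta'}$, given the hidden path, $S_k$ is a constant at most $Ty^*$ plus an independent Poisson variable of mean at most $Te^{\eta'_k}$. In particular $\partial_kB(m)\le T(y^*+e^{m_k})$.

A Poisson variable of mean $\mu$, conditioned on an integer interval with left end $p\ge0$, has mean at most $p+\mu$. Since $J\ge1$, it follows that
$$\|\nabla H(\eta')\|\le A(\eta')=T\Big\{1+y^*+\sum_k(e^{m_k}+e^{\eta'_k})\Big\},$$
the sum being over the intensities. Thus $\omega_H(1/4,\cdot)\le C_1A$, and $X_4-l+C_1A\ge0$.

Applying $P_4$ shows that $H_4-l+C_1P_4A$ is a mixture of kernels of size $256d$. Its value at $\eta$ is at most $C(1+|\xi|)A(\eta)$. The compensating factor $\exp(-\gamma C_1P_4A)$ is proportional to a kernel of size zero, and $e^{\gamma l}$ to one of size at most $2\gamma dA(\eta)$. By (5) and (12), the mean contribution is at most $Cn$.

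*Large powers.* Conditioning on the ordinary replicas changes the hyperparameters of $\lambda_j$ to $(a_0+a_j,\,b_0+t_j)$, where $a_j\le t_jy^*$ and $\gamma'T+t_j\le\gamma T$. This at most doubles $\lambda^*$. So (12) holds for each resulting target with the same $n$, and the last step of A-4 applies.
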